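\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}_{nk}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\Large\bf The restricted empirical likelihood of a two-phases regression model obeys Wilks' theorem only when the model is linear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study an empirical likelihood confidence region for the difference between the parameters of a two-phases regression model. It is obtained by tying the Lagrange multipliers of the two phases, and then maximizing over the remaining multiplier and the nuisance parameter. We determine the regression functions for which this region has its nominal asymptotic coverage. If there are at least two parameters and the model does not split into separate regressions, nominal coverage at one level and one true value holds if and only if the function is affine in its parameter on the whole search set. In any dimension, nominal coverage at all true values forces an affine function. In general the statistic either diverges, so that the coverage tends to zero, or converges to the maximum of a quadratic form in a Gaussian process. When the two phases coincide, the score equations typically have no consistent solution. These results correct the chi-squared limits previously stated for nonlinear models. The chi-squared limit is recovered by replacing the maximization over the nuisance parameter with any estimator whose error is $o_{\PP}(n^{-1/4})$, and this rate is sharp. The same conclusions hold for the complete-case, weighted and imputed statistics when responses are missing at random.

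\medskip
\noindent{\it Key-words:} Restricted empirical likelihood; Wilks' theorem; Two-phases problem; Nonlinear regression; Newton flow; Missing response.\\
{\it AMS Subject Classification:} 62G20; 62J02; 62E10.

\section{Introduction}
We work with the regression model
\begin{equation}\label{model}
Y_i=\begin{cases} f(X_i,\beta)+\varepsilon_i, & i=1,\ldots,k,\\ f(X_i,\beta_1)+\varepsilon_i, & i=k+1,\ldots,n,\end{cases}
\end{equation}
in which the function $f$ and the change-point $k$ are known, the design is random and $\beta,\beta_1\in\R^d$ are unknown. The parameter of interest is $\gamma=\beta-\beta_1$, and $\beta$ is a nuisance parameter.

The empirical likelihood of Owen (1988, 1990) leads here to a saddle-point problem: one maximizes over two Lagrange multipliers, one for each phase, and minimizes over $\beta$. The {\it restricted} empirical likelihood avoids the saddle point. It ties the two multipliers by a linear relation and then maximizes jointly over the remaining multiplier and $\beta$. We ask for which functions $f$ this simplification preserves the chi-squared limit, first with complete data and then with responses missing at random (MAR).

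For linear models, the restriction appears in Liu et al.\ (2008) and Zi et al.\ (2012), and the latter paper obtains a $\chi^2_d$ limit for the difference of the coefficients. Yu et al.\ (2014) treat that difference with missing responses. Ciuperca and Salloum (2015) use the restriction to test for a change in a nonlinear model. Salloum (2014), which is the closest work, states for model (\ref{model}) that the maximizer is consistent and that the statistic is asymptotically $\chi^2_d$, with or without missing responses. The unrestricted statistic belongs to the theory of Qin and Lawless (1994); see Tsao and Wu (2015) for two samples and Liang and Chen (2023) for the problem of multiple optima. That theory is not in question here, but it does not cover the restricted statistic.

We show that the chi-squared limit of the restricted statistic characterizes linear models (Theorem \ref{T2}), and we find the true limit for the other models (Theorem \ref{T1}). The restriction replaces the estimating equations of the two phases by the difference of their Newton steps. This difference is insensitive to $\beta$ at first order, so nothing holds the maximizer near the true value. A chi-squared limit then requires an identity at every design point. We integrate this identity along the Newton flow and find that it forces $f$ to be affine. We also locate the solutions of the score equations (Theorem \ref{T3}) and give a valid statistic that still has a single multiplier (Theorem \ref{T4}). For the function used in the simulations of Salloum (2014), the coverage of the maximized statistic tends to zero whenever $\gamma\ne0$, for every continuous design on $[0,1]$ (Proposition \ref{P1}).

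Several ingredients are borrowed. Maxima of Gaussian quadratic forms over a nuisance parameter occur in Davies (1987). The scale $n^{-1/4}$ is familiar from models identified only at second order, see Rotnitzky et al.\ (2000) and Dovonon and Renault (2013). In those papers the model is irregular, whereas here it is regular and the degeneracy comes from the statistic. The exponential decay of a map along its Newton flow is classical, see Smale (1976). The validity of a plug-in estimator in an insensitive estimating function is the principle of Neyman (1959); for empirical likelihood see Hjort et al.\ (2009) and Bravo et al.\ (2020).

Section 2 fixes the notation and the assumptions. Section 3 treats complete data and Section 4 missing responses. Section 5 works out two examples. All lemmas and proofs are in Section 6.

\section{Hypothesis, notations, assumptions}
Vectors are columns, $A^t$ is the transpose of $A$, and $A^{-t}=(A^{-1})^t$. We write $\dot f$ and $\ddot f$ for the gradient and the Hessian of $f$ in $\beta$, $\dot F$ for the Jacobian matrix in $\beta$ of a vector function $F$, and $\partial_h$ for the derivative in the direction $h$. The space $C^j(D)$ carries the uniform norm of the derivatives up to order $j$. The symbol $\Rightarrow$ denotes convergence in distribution.

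All probabilities are computed under
$$H_0:\gamma=\gamma_0,$$
and $\beta^0$ is the true value of $\beta$. The phases are indexed by $\ell=1,2$. They consist of the sets $I_1=\{1,\ldots,k\}$ and $I_2=\{k+1,\ldots,n\}$, of sizes $n_1$ and $n_2$. Put $f_1(x,\beta)=f(x,\beta)$, $f_2(x,\beta)=f(x,\beta-\gamma_0)$ and
$$r_\ell(x,\beta)=f_\ell(x,\beta^0)-f_\ell(x,\beta),\qquad u_\ell(x)=\dot f_\ell(x,\beta^0).$$
The estimating functions of Salloum (2014) are
\begin{equation}\label{g}
g_i(\gamma,\beta)=\begin{cases}\dot f(X_i,\beta)\,[Y_i-f(X_i,\beta)], & i\in I_1,\\ \dot f(X_i,\beta)\,[Y_i-f(X_i,\beta-\gamma)], & i\in I_2.\end{cases}
\end{equation}
The argument $\gamma$ is omitted when it equals $\gamma_0$. For $i\in I_\ell$, let
$$m_\ell=\E[g_i],\qquad V_\ell=\dot m_\ell,\qquad \Omega_\ell=\E[g_ig_i^t],\qquad s_\ell=V_\ell^{-1}m_\ell,\qquad \Psi=s_1-s_2 .$$
Thus $\beta-s_\ell(\beta)$ is the Newton iterate for the equation $m_\ell=0$. Since $m_\ell(\beta^0)=0$, we have
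\begin{equation}\label{s0}
s_\ell(\beta^0)=0,\qquad \dot s_\ell(\beta^0)={\rm Id}.
\end{equation}

The nuisance parameter is searched in a compact convex set $B$ that has $\beta^0$ in its interior. We assume the following.

\medskip
\noindent{\bf (A1)} The pairs $(X_i,\varepsilon_i)$ are independent, and the $X_i$ have the law of a vector $X$ with compact support $\Upsilon$. In phase $\ell$ the errors are identically distributed and independent of the design, with mean $0$ and variance $\sigma_\ell^2\in(0,\infty)$. Moreover $n_\ell/n\to\theta_\ell\in(0,1)$.

\noindent{\bf (A2)} The function $f$ and its derivatives in $\beta$ up to order five are continuous on $\Upsilon\times{\cal O}$, for an open set $\cal O$ containing $B$ and $B-\gamma_0$.

\noindent{\bf (A3)} The matrices $V_1(\beta)$, $V_2(\beta)$ and $\E[\dot f\dot f^t(X,\beta)]$ are nonsingular for $\beta\in B$, and $u_1(X)\neq0$ almost surely.

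\medskip
The matrix conditions in (A3) hold for all small $B$ as soon as $\E[u_1u_\ell^t]$ is nonsingular for $\ell=1,2$. One statement also uses the following condition, which says that the model does not split into two separate regressions.

\medskip
\noindent{\bf (A4)} We have $d\ge2$, and there is no decomposition $\R^d=E\oplus E'$ into nonzero subspaces such that $\PP[u_1(X)\in E\cup E']=1$.

\medskip
For $d\geq 2$, (A4) holds whenever the law of $u_1(X)$ gives mass zero to every proper subspace.

\section{Model with complete data}
\subsection{Test statistic}
Let $V_{\ell n}=n_\ell^{-1}\sum_{i\in I_\ell}\dot g_i$. These matrices are invertible on $B$ with probability tending to one, and we work on that event. With two multipliers, the empirical log-likelihood ratio is
$$2\sum_{i\in I_1}\log\Big(1+\frac n{n_1}\lambda_1^tg_i\Big)+2\sum_{i\in I_2}\log\Big(1-\frac n{n_2}\lambda_2^tg_i\Big).$$
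The restriction $V_{1n}^t\lambda_1=V_{2n}^t\lambda_2=\lambda$ turns it into
\begin{equation}\label{Z}
\Z(\gamma,\lambda,\beta)=2\sum_{i=1}^n\log\big(1+\lambda^tz_i(\gamma,\beta)\big),\qquad
z_i=(-1)^{\ell-1}\frac n{n_\ell}V_{\ell n}^{-1}g_i\quad(i\in I_\ell),
\end{equation}
with the value $-\infty$ if some logarithm is undefined. Formulas (3.8) and (3.11) of Salloum (2014) differ from (\ref{Z}) by an invertible linear change of $\lambda$ that depends on $\beta$. Such a change preserves maxima and critical points. The score equations are
\begin{equation}\label{score}
\frac{\partial\Z}{\partial\lambda}(\gamma_0,\lambda,\beta)=0,\qquad \frac{\partial\Z}{\partial\beta}(\gamma_0,\lambda,\beta)=0 .
\end{equation}
As in that paper, the test statistic is the maximum in $\lambda$ and $\beta$:
$$L_n(\gamma,\beta)=\sup_\lambda\Z(\gamma,\lambda,\beta),\qquad L_n^*(\gamma)=\sup_{\beta\in B}L_n(\gamma,\beta).$$
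The confidence region is $CR_\alpha=\{\gamma: L_n^*(\gamma)<c_{1-\alpha;d}\}$, where $\PP[\chi^2_d\le c_{1-\alpha;d}]=1-\alpha$. A larger search set can only increase $L_n^*$. Hence every undercoverage result below also applies to the maximum over the whole parameter space.

\subsection{Asymptotic behaviour of the statistic $L_n^*$}
For $i\in I_\ell$, let $\xi_\ell=V_\ell^{-1}(g_i-\dot g_is_\ell)$, which has mean zero. Let $G$ be a continuous centred Gaussian process on $B$ with
\begin{equation}\label{cov}
\E[G(\beta)G^t(\beta')]=\sum_{\ell=1}^2\theta_\ell^{-1}\,\E[\xi_\ell(\beta)\xi_\ell^t(\beta')],
\end{equation}
and define
$$S=\sum_{\ell=1}^2\theta_\ell^{-1}V_\ell^{-1}\Omega_\ell V_\ell^{-t},\qquad T=G^tS^{-1}G,\qquad T^*=\max_{\beta\in B}T(\beta).$$
The vector $G_0=G(\beta^0)$ has the nonsingular covariance matrix $S_0=S(\beta^0)$. Therefore $T(\beta^0)$ has the $\chi^2_d$ law.

The first result shows that the limit depends on whether the two phases have the same Newton step. The proofs of all results of this section are in Section 6.

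\begin{thm}\label{T1}
Assume (A1)--(A3).\\
(i) If $\Psi$ does not vanish identically on $B$, there is a ball $N$ centred at $\gamma_0$ such that $n^{-1/2}\inf_{\gamma\in N}L_n^*(\gamma)\to\infty$ in probability. In particular, $CR_\alpha$ is disjoint from $N$ with probability tending to one.\\
(ii) If $\Psi\equiv0$ on $B$, then $L_n(\gamma_0,\cdot)\Rightarrow T$ in $C^2(B)$ and $L_n^*(\gamma_0)\Rightarrow T^*$. In this case $m_2=Mm_1$ near $\beta^0$, for a constant matrix $M$.
\end{thm}

When $\gamma_0=0$ we have $m_1=m_2$, so case (ii) applies. The next theorem is the main result.

\begin{thm}\label{T2}
Under (A1)--(A4), the following statements are equivalent.\\
(a) $L_n^*(\gamma_0)\Rightarrow\chi^2_d$.\\
(b) $\limsup_n\PP[\gamma_0\in CR_\alpha]\ge1-\alpha$ for at least one $\alpha\in(0,1)$.\\
(c) For every $x\in\Upsilon$, the function $f(x,\cdot)$ is affine on $B$ and affine on $B-\gamma_0$.\\
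Under (A1)--(A3) alone, (c) implies (a), (a) implies (b), and (b) implies
\begin{equation}\label{flat}
\ddot f(x,\beta^0)=\ddot f(x,\beta^0-\gamma_0)=0\quad\mbox{for all }x\in\Upsilon .
\end{equation}
\end{thm}

Under (A4), a model that is nonlinear on the search set therefore undercovers at every level, whatever the law of the errors. Without (A4), and in particular for $d=1$, relation (\ref{flat}) shows that nominal coverage for all $\beta^0$ in an open convex set forces $f$ to be affine on that set. Section 5.1 shows that (A4) cannot be dropped from the equivalence.

\subsection{Solutions of the score equations and a valid statistic}
One may hope to save the method by choosing a consistent solution of (\ref{score}) in place of the maximizer. Two quantities govern this possibility. The first is the matrix
$$\Delta(h)=\sum_{\ell=1}^2\theta_\ell^{-1}\big(V_\ell^{-1}(\partial_h\Omega_\ell)V_\ell^{-t}\big)(\beta^0).$$
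For $\gamma_0=0$, it is nonzero for some $h$ exactly when $\beta\mapsto\E[\dot f\dot f^t(X,\beta)]$ has a nonzero derivative at $\beta^0$. The second is the homogeneous quadratic map $Q:\R^d\to\R^d$ defined, in view of (\ref{s0}), by
$$\Psi(\beta^0+h)=Q(h)+O(\|h\|^3).$$

\begin{thm}\label{T3}
Assume (A1)--(A3).\\
(i) Suppose that $\Psi\equiv0$ near $\beta^0$ and that $\Delta(h)\ne0$ for some $h$. For every sequence $\eta_n\to0$, the probability that (\ref{score}) has a solution with $\|\beta-\beta^0\|\le\eta_n$ tends to zero.\\
(ii) Suppose that the quadratic form $y^tQ$ is nondegenerate for some $y\in\R^d$. With probability tending to one, (\ref{score}) has a solution $(\hat\lambda_n,\hat\beta_n)$, which can be chosen so that $\hat\beta_n-\beta^0=o_\PP(n^{-1/4})$ and $\Z(\gamma_0,\hat\lambda_n,\hat\beta_n)\Rightarrow\chi^2_d$. The probability that this solution is a local maximizer tends to
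$$\PP\big[\,G_0^tS_0^{-1}Q\mbox{ is negative definite}\,\big]\le1/2 .$$
\end{thm}

\begin{rmk}\rm
Theorems \ref{T2} and \ref{T3}(i) contradict Theorem 3.1 and Proposition 3.1 of Salloum (2014). Theorem \ref{T3}(i) also contradicts the consistency asserted in Theorem 2 of Ciuperca and Salloum (2015), in the numbering of the arXiv version. The proofs in both papers take the weighted moment constraint of each phase to hold at a solution of (\ref{score}). Once the multipliers are tied, however, the first score equation only says that a linear combination of the two weighted moments is zero. Theorem \ref{T3}(ii) gives a sense in which the chi-squared statement survives for $\gamma_0\ne0$.
\end{rmk}

A simpler remedy, which covers every $\gamma_0$, is to discard the second score equation.

\begin{thm}\label{T4}
Assume (A1)--(A3), and let $c,h\in\R^d$. If $n^{1/4}(\tilde\beta_n-\beta^0)\to h$ in probability, then $L_n(\gamma_0+n^{-1/2}c,\tilde\beta_n)$ converges in distribution to the chi-squared law with $d$ degrees of freedom and noncentrality parameter
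$$(c+Q(h))^tS_0^{-1}(c+Q(h)).$$
\end{thm}

Taking $c=h=0$, we see that the region
$$\widetilde{CR}_\alpha=\{\gamma: L_n(\gamma,\tilde\beta_n)<c_{1-\alpha;d}\}$$
has asymptotic coverage $1-\alpha$ whenever $\tilde\beta_n-\beta^0=o_\PP(n^{-1/4})$. A $\sqrt n$-consistent least squares estimator from the first phase is enough, and each value of $\gamma$ then requires one concave maximization in $\R^d$. If $Q\not\equiv0$, the rate cannot be weakened to $O_\PP(n^{-1/4})$.

\section{Model with missing response data}
\subsection{Test statistics}
Let $\delta_i$ be the indicator that $Y_i$ is observed.

\medskip
\noindent{\bf (A5)} The triples $(X_i,\varepsilon_i,\delta_i)$ are independent. For $i\in I_\ell$ we have $\PP[\delta_i=1|X_i,Y_i]=\pi_\ell(X_i)$, with $\inf\pi_\ell>0$.

\medskip
Put $W_i=\delta_i/\pi_\ell(X_i)$, and let $\hat W_i$ be an estimate of $W_i$, for instance one based on a kernel estimator of $\pi_\ell$. The three statistics of Salloum (2014) are obtained by modifying $g_i$ in (\ref{Z}). The {\it complete-case} statistic uses $\delta_ig_i$, and the {\it weighted} statistic uses $W_ig_i$. The {\it imputed} statistic replaces $Y_i$ in (\ref{g}) by $\hat W_iY_i+(1-\hat W_i)f(X_i,\hat\beta)$, with $\hat\beta_1$ in place of $\hat\beta$ in the second phase. For this last statistic we assume:

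\medskip
\noindent{\bf (A6)} The $\hat W_i$ depend only on $(X_j,\delta_j)_{j\le n}$, and $n^{-1}\sum_i(\hat W_i-W_i)^2\to0$ in probability. The estimators $\hat\beta$ and $\hat\beta_1$ are $\sqrt n$-consistent.

\medskip
For each statistic, the quantities $m_\ell,V_\ell,\Omega_\ell,s_\ell,\xi_\ell$, and those derived from them, are computed from
\begin{equation}\label{gen}
g_i(\beta)=\dot f(X_i,\beta)\,[e_i+w_i\,r_\ell(X_i,\beta)],\qquad i\in I_\ell,
\end{equation}
with $(e_i,w_i)$ as in Table \ref{tab1}. For $\gamma\ne\gamma_0$, the function $r_2$ is replaced by $f(x,\beta^0-\gamma_0)-f(x,\beta-\gamma)$. Formula (\ref{gen}) is exact for the first three columns. For the last column it is an approximation, justified in Section 6.

\begin{table}[h]
\centering
\caption{The four estimating functions.}\label{tab1}
\begin{tabular}{ccccc}
 & Complete data & Complete-case & Weighted & Imputed\\ \hline
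$e_i$ & $\varepsilon_i$ & $\delta_i\varepsilon_i$ & $W_i\varepsilon_i$ & $W_i\varepsilon_i$\\
$w_i$ & $1$ & $\delta_i$ & $W_i$ & $1$\\
$\omega_\ell(X_i)=\E[w_i|X_i]$ & $1$ & $\pi_\ell(X_i)$ & $1$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Asymptotic behaviour of the three statistics}
\begin{thm}\label{T5}
Assume (A5), and also (A6) in the imputed case. Then Theorems \ref{T1}--\ref{T4} hold for each of the three statistics, with (A3) and all limit quantities understood in the sense of (\ref{gen}).
\end{thm}

The weighted and imputed statistics have the same $\Psi$ as the complete-data statistic. For the complete-case statistic, $\Psi$ depends on $\pi_1$ and $\pi_2$, and it can be nonzero although $\gamma_0=0$. A change in the pattern of nonresponse is then reported as a change in the regression, with probability tending to one. Proposition \ref{P1} gives an instance.

\section{Examples}
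\subsection{A model with one parameter}
Let $d=1$, $\gamma_0=0$ and $\sigma_1=\sigma_2=1$. Suppose that the data are complete and that $f$ does not depend on $x$, so that the problem is to compare two means. With $r=f(\beta^0)-f(\beta)$, we have
$$V_\ell=r\ddot f-\dot f^2,\qquad \Omega_\ell=\dot f^2(1+r^2),\qquad g_i-\dot g_is_\ell=\frac{\dot f^3}{\dot f^2-r\ddot f}\,\varepsilon_i .$$
Consequently
$$T(\beta)=\frac{T(\beta^0)}{(1-r\ddot f/\dot f^2)^2\,(1+r^2)} .$$
For $f=\beta+\beta^3$ and $\beta^0=0$, the denominator is at least $1$, so $T^*=T(\beta^0)$. Thus (a) does not imply (c) in Theorem \ref{T2} when (A4) fails.

For $f=e^\beta$ and $\beta^0=0$, take $B=[\log y,-\log y]$ with $1/2<y<1$. The denominator is $(2-e^{-\beta})^2(1+(1-e^\beta)^2)$, which increases on $B$. Hence
$$L_n^*(0)\Rightarrow K(y)\,\chi^2_1,\qquad K(y)=\frac{y^2}{(2y-1)^2\,(1+(1-y)^2)} .$$
Table \ref{tab2} gives the resulting coverage. Since $K(y)\to\infty$ as $y\to1/2$, no critical value depending only on $d$ and $\alpha$ can calibrate $L_n^*$, even for $\gamma_0=0$.

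\begin{table}[h]
\centering
\caption{Limiting coverage probability (CP) of the nominal $0.95$ region for $f=e^\beta$.}\label{tab2}
\begin{tabular}{cccccc}
$y$ & 0.9 & 0.8 & 0.7 & 0.6 & 0.55\\ \hline
$K(y)$ & 1.25 & 1.71 & 2.81 & 7.76 & 25.16\\
CP & 0.92 & 0.87 & 0.76 & 0.52 & 0.30\\ \hline
\end{tabular}
\end{table}

\subsection{A model with two parameters}
The simulations of Salloum (2014) use $f(x,\beta)=a(1-x^b)/b$ with $\beta=(a,b)$. For this function, the alternative in Theorem \ref{T1} can be decided for every continuous design.

\begin{prp}\label{P1}
Let $X$ have a law without atoms on $[0,1]$, and let the true value in phase $\ell$ be $(a_\ell,b_\ell)$, with $a_\ell\ne0$ and $b_\ell>0$. Consider any of the four statistics, under (A1) and, where relevant, (A5) and (A6). Then (A2)--(A4) hold for every sufficiently small $B$, and for such $B$ we have the following.\\
(i) If $\gamma_0\ne0$, or if $\omega_2(X)/\omega_1(X)$ is not almost surely constant, then $\PP[\gamma_0\in CR_\alpha]\to0$.\\
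(ii) Otherwise $\limsup_n\PP[\gamma_0\in CR_\alpha]<1-\alpha$ for every $\alpha\in(0,1)$, and (\ref{score}) has no consistent solution.
\end{prp}

The coverages reported by Salloum (2014) lie between $0.90$ and $0.97$. They come from a deterministic design, which our assumptions do not cover, and the numerical method is not described. By Theorem \ref{T4}, nearly nominal values are to be expected if the statistic is evaluated close to $\beta^0$.

\section{Appendix}
We give the proofs for the general form (\ref{gen}). In each phase the triples $(X_i,e_i,w_i)$ are i.i.d., and in all four columns of Table \ref{tab1}
\begin{equation}\label{prop}
w_i\mbox{ is bounded},\quad \E[e_i^2]<\infty,\quad \E[e_i|X_i,w_i]=0,\quad \E[e_i^2|X_i]>0,\quad \omega_\ell(X_i)>0 .
\end{equation}
Here we use that, under (A1) and (A5), $\varepsilon_i$ is independent of $(X_i,\delta_i)$. It follows that $\Omega_\ell=\E[(e_i^2+w_i^2r_\ell^2)\dot f\dot f^t]$. Hence $S$ is positive definite and, with $\ddot f$ evaluated at $\beta^0$,
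\begin{equation}\label{dOm}
\partial_h\Omega_\ell(\beta^0)=\E\big[e_i^2(\ddot fh\,u_1^t+u_1h^t\ddot f)\big],\qquad i\in I_\ell .
\end{equation}
Fix a closed ball $N$ centred at $\gamma_0$, so small that $B-N\subset\cal O$ and that $V_2$ is nonsingular on $N\times B$. The letter $C$ denotes constants.

\subsection{Lemmas}
Let $\psi_n=n^{-1}\sum_iz_i$, and let $\zeta_i$ be the norm of $z_i$ in $C^2(N\times B)$.

\begin{lem}\label{L1}
(i) In $C^2(N\times B)$,
$$\sqrt n(\psi_n-\Psi)\Rightarrow V_1^{-1}(H_1-\dot H_1s_1)-V_2^{-1}(H_2-\dot H_2s_2),$$
where $H_1,H_2$ are independent centred Gaussian processes with paths in $C^3(N\times B)$. At $\gamma=\gamma_0$ the limit is $G$.\\
(ii) $n^{-1}\sum_iz_iz_i^t\to S$ in probability in $C^2(N\times B)$. Moreover $\sum_i\zeta_i^2=O_\PP(n)$ and $\max_i\zeta_i=o_\PP(\sqrt n)$.
\end{lem}
\noindent{\bf Proof.} The derivatives of $g_i$ up to order four are bounded by $C(1+|e_i|)$. Those of order at most three are therefore Lipschitz in $(\gamma,\beta)$, with a square integrable constant. Classes of this kind with a bounded Euclidean index set are Donsker (van der Vaart, 1998, Example 19.7). So $\bar g_\ell=n_\ell^{-1}\sum_{i\in I_\ell}g_i$ satisfies $\sqrt n(\bar g_\ell-m_\ell)\Rightarrow H_\ell$ in $C^3$, where $H_\ell$ has $\theta_\ell^{-1}$ times the covariance of $g_i$.

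We have $\psi_n=V_{1n}^{-1}\bar g_1-V_{2n}^{-1}\bar g_2$. The map $m\mapsto\dot m^{-1}m$ from $C^3$ to $C^2$ is Fr\'echet differentiable at $m_\ell$, with derivative $H\mapsto V_\ell^{-1}(H-\dot Hs_\ell)$. The delta method gives (i), with covariance (\ref{cov}).

The first claim of (ii) follows from the uniform law of large numbers for $g_ig_i^t$, $\dot g_i$ and their derivatives up to order two. With probability tending to one, $\zeta_i\le C(1+|e_i|)$ for all $i$. The other two claims then follow from $\E[e_i^2]<\infty$. \fin

\begin{lem}\label{L2}
(i) For every $K>0$,
\begin{equation}\label{exp}
\Z(\gamma,n^{-1/2}\mu,\beta)=2\sqrt n\,\mu^t\psi_n-\mu^tS\mu+R_n,
\end{equation}
where $R_n\to0$ in probability in $C^2(N\times\{\|\mu\|\le K\}\times B)$.\\
(ii) Let $D\subset\R^d$ be compact and convex with nonempty interior. Let $\varphi_n:D\to N\times B$ be affine maps with bounded linear parts. Suppose that $y_n=\sqrt n\,\psi_n\circ\varphi_n$ is bounded in probability in $C^2(D)$. Then, with probability tending to one, at every point of $\varphi_n(D)$ the equation $\partial\Z/\partial\lambda=0$ has a unique solution. This solution maximizes $\Z$ in $\lambda$, and at it $\partial\Z/\partial\beta=\partial L_n/\partial\beta$. Moreover
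$$L_n\circ\varphi_n=y_n^t\,(S\circ\varphi_n)^{-1}y_n+o_\PP(1)\quad\mbox{in }C^2(D).$$
\end{lem}
\noindent{\bf Proof.} (i) The function $R(x)=\log(1+x)-x+x^2/2$ satisfies $|R^{(j)}(x)|\le C|x|^{3-j}$ for $|x|\le1/2$ and $j\le2$. The $C^2$ norm of $n^{-1/2}\mu^tz_i$ is at most $Cn^{-1/2}\zeta_i$. So, with probability tending to one, the $C^2$ norm of $\sum_iR(n^{-1/2}\mu^tz_i)$ is at most $Cn^{-3/2}\sum_i\zeta_i^3$. This is $o_\PP(1)$ by Lemma \ref{L1}(ii), which also handles the quadratic term.

(ii) Write $S$ for $S\circ\varphi_n$. Choose $K$ such that $\sup_D\|S^{-1}y_n\|\le K-1$ with probability as close to one as desired. The main part of (\ref{exp}) is maximal at $\mu=S^{-1}y_n$. On the unit sphere around this point it is smaller by at least the least eigenvalue of $S$. When $R_n$ is small, the concave function (\ref{exp}) therefore has a maximizer $\mu_n$ inside this sphere. Its Hessian there is negative definite, so $\mu_n$ is its only critical point.

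We have $\mu_n=S^{-1}(y_n+\frac12\partial R_n/\partial\mu)$. By the implicit function theorem, $\mu_n$ is continuously differentiable and $\mu_n=S^{-1}y_n+o_\PP(1)$ in $C^1(D)$. Since the derivative in $\mu$ vanishes at $\mu_n$, the gradient of $L_n$ is the partial gradient of (\ref{exp}) in $(\gamma,\beta)$, evaluated at $\mu_n$. Inserting the expansion of $\mu_n$ into (\ref{exp}) and into this gradient gives the approximation in $C^2(D)$. \fin

Write $s=s_1$, and let $\beta_\tau$ be the solution of $d\beta_\tau/d\tau=-s(\beta_\tau)$ that starts at $\beta$. Let $U$ be the set of $\beta\in B$ for which $\beta_\tau$ stays in $B$ for all $\tau\ge0$ and tends to $\beta^0$. Put $v(\beta)=V_1^{-1}(\beta^0)m_1(\beta)$.

\begin{lem}\label{L3}
The set $U$ contains a ball centred at $\beta^0$. If $F:B\to\R^d$ is of class $C^1$ and $F=\dot Fs$ on $B$, then $F=\dot F(\beta^0)\,v$ on $U$.
\end{lem}
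\noindent{\bf Proof.} By (\ref{s0}), $(\beta-\beta^0)^ts(\beta)\ge\frac12\|\beta-\beta^0\|^2$ near $\beta^0$, which gives the first claim. The hypothesis on $F$ gives $F(\beta^0)=0$ and $F(\beta_\tau)=e^{-\tau}F(\beta)$ for $\beta\in U$. The function $m_1$ satisfies this hypothesis and has an invertible Jacobian at $\beta^0$. Hence $e^\tau(\beta_\tau-\beta^0)\to v(\beta)$. For a general $F$ we obtain $F(\beta)=\lim_{\tau\to\infty} e^\tau F(\beta_\tau)=\dot F(\beta^0)v(\beta)$. \fin

\begin{lem}\label{L4}
If $\Psi\equiv0$ on $B$, then $m_2=Mm_1$ on $U$, with $M=V_2(\beta^0)V_1^{-1}(\beta^0)$, and
$$\partial_hT(\beta^0)=-G_0^tS_0^{-1}\Delta(h)S_0^{-1}G_0 .$$
\end{lem}
\noindent{\bf Proof.} The first claim is Lemma \ref{L3} with $F=m_2$. It gives $V_2=MV_1$ near $\beta^0$. There we can write $T=\tilde G^t\tilde S^{-1}\tilde G$, with
$$\tilde G=V_1G=(H_1-\dot H_1s)-M^{-1}(H_2-\dot H_2s),\qquad \tilde S=V_1SV_1^t=\theta_1^{-1}\Omega_1+\theta_2^{-1}M^{-1}\Omega_2M^{-t}.$$
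By (\ref{s0}), $\partial_h\tilde G(\beta^0)=0$. Also $\partial_h\tilde S=V_1\Delta(h)V_1^t$ at $\beta^0$. The formula follows. \fin

\subsection{Proposition and Theorem proofs}
\noindent{\bf Proof of Theorem \ref{T1}.} (i) Choose $\beta\in B$ with $\Psi(\gamma_0,\beta)\ne0$. After shrinking $N$, there are a unit vector $\mu_0$ and $\eta>0$ such that $\mu_0^t\Psi(\gamma,\beta)\ge\eta$ for all $\gamma\in N$. Relation (\ref{exp}) with $\mu=K\mu_0$, together with Lemma \ref{L1}(i), gives $\inf_NL_n^*\ge2K\eta\sqrt n-O_\PP(1)$. Since $K$ is arbitrary, the claim follows.

(ii) Apply Lemmas \ref{L1}(i) and \ref{L2}(ii) with $D=B$ and $\varphi_n(\beta)=(\gamma_0,\beta)$, and then the continuous mapping theorem. The last claim is in Lemma \ref{L4}. \fin

\noindent{\bf Proof of Theorem \ref{T2}.} Suppose that (c) holds. On $B$ we have $g_i=u_1[e_i-w_iu_\ell^t(\beta-\beta^0)]$. So $V_\ell$ is constant, $s_\ell=\beta-\beta^0$, and $g_i-\dot g_is_\ell=u_1e_i$. Thus $\Psi\equiv0$ and $G\equiv G_0$. Moreover $S(\beta)-S_0$ is positive semidefinite. Hence $T^*=T(\beta^0)$, and (a) follows from Theorem \ref{T1}(ii). Clearly (a) implies (b). From now on we assume (b).

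\smallskip
{\it Step 1: the maximum of $T$ is at $\beta^0$.} Theorem \ref{T1}(i) forces $\Psi\equiv0$. By Theorem \ref{T1}(ii) and the portmanteau theorem, $\PP[T^*\le c_{1-\alpha;d}]\ge1-\alpha$. Since $T^*\geq T(\beta^0)$ and $T(\beta^0)$ is $\chi^2_d$, this implies
\begin{equation}\label{null}
\PP[T(\beta^0)<c_{1-\alpha;d}<T^*]=0 .
\end{equation}
The support of a centred Gaussian measure on a separable Banach space is a linear subspace (Bogachev, 1998, Theorem 3.6.1). Suppose that $T^*>T(\beta^0)$ for some path in the support of $G$. Then a multiple of this path satisfies the two strict inequalities in (\ref{null}). These inequalities define an open set, which therefore has positive probability, a contradiction. So $T^*=T(\beta^0)$ almost surely.

\smallskip
{\it Step 2: an identity at every design point.} Fix $\beta\in B$. The inequality $T(\beta)\le T(\beta^0)$ holds on the support of $(G_0,G(\beta))$, which is a linear subspace of $\R^{2d}$. On this subspace the second component vanishes whenever the first one does. So $G(\beta)=AG_0$ almost surely, for a deterministic matrix $A$. By (\ref{cov}),
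$$0=\E\|G(\beta)-AG_0\|^2=\sum_{\ell=1}^2\theta_\ell^{-1}\E\|\xi_\ell(\beta)-A\xi_\ell(\beta^0)\|^2 .$$
Thus $\xi_\ell(\beta)=AV_\ell^{-1}(\beta^0)u_1e_i$ almost surely, and so $\E[\xi_\ell(\beta)|X_i]=0$.

Put $F_\ell=r_\ell\dot f$. By (\ref{gen}) and (\ref{prop}), the same conditional expectation equals $\omega_\ell V_\ell^{-1}(F_\ell-\dot F_\ell s)$. Since $\omega_\ell>0$, continuity in $x$ gives $F_\ell=\dot F_\ell s$ for all $x\in\Upsilon$. This holds for every $\beta\in B$, and $\dot F_\ell(x,\beta^0)=-u_1u_\ell^t$. Lemma \ref{L3} now yields
\begin{equation}\label{key}
r_\ell(x,\beta)\,\dot f(x,\beta)=-\big(u_\ell^t(x)v(\beta)\big)\,u_1(x),\qquad x\in\Upsilon,\ \beta\in U,\ \ell=1,2 .
\end{equation}

\smallskip
{\it Step 3: eigenvectors of $\dot v^t$.} Let $D\subset U$ be open and convex, with $\beta^0\in D$. For $\ell=1$, relation (\ref{key}) says that $r_1^2/2$ has gradient $u_1u_1^tv$. Its Hessian $u_1u_1^t\dot v$ is symmetric. So every nonzero $u_1(x)$ is an eigenvector of $\dot v^t(\beta)$ for all $\beta\in D$.

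Joint eigenspaces that belong to distinct eigenvalue functions are linearly independent. Hence the nonzero vectors $u_1(x)$ lie in finitely many nonzero spaces
$$E_j=\{y:\ \dot v^t(\beta)y=\kappa_j(\beta)y\ \mbox{ for all }\beta\in D\},\qquad j=1,\ldots,q .$$
Since $V_1(\beta^0)$ is nonsingular, the $u_1(x)$ span $\R^d$, and $\R^d=E_1\oplus\cdots\oplus E_q$. The $\kappa_j$ are differentiable, with $\kappa_j(\beta^0)=1$. For $y\in E_j$, the field $\kappa_jy$ is the gradient of $y^tv$, so its Jacobian is symmetric. Therefore
\begin{equation}\label{par}
\nabla\kappa_j(\beta)\mbox{ is a multiple of every nonzero }y\in E_j .
\end{equation}

\smallskip
{\it Step 4: under (A4), statement (c) holds.} By (A4), $q=1$ and $\dim E_1\ge2$. Then (\ref{par}) gives $\kappa_1\equiv1$, so $v=\beta-\beta^0$ on $D$. Integrating the gradient of $r_1^2/2$, we get $r_1^2=(u_1^t(\beta-\beta^0))^2$. The function $r_1$ has constant sign on each of the two convex parts of $D$ where $u_1^t(\beta-\beta^0)\ne0$, and its gradient at $\beta^0$ is $-u_1$. Hence $r_1=-u_1^t(\beta-\beta^0)$ and $\dot f=u_1$ on $D$. Now (\ref{key}) with $\ell=2$ gives $r_2=-u_2^t(\beta-\beta^0)$ whenever $u_1(x)\ne0$. By (A3), such points $x$ are dense in $\Upsilon$. So $f_1(x,\cdot)$ and $f_2(x,\cdot)$ are affine on $D$ for all $x\in\Upsilon$.

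It remains to reach the whole of $B$. Let $B_\rho=\beta^0+\rho(B-\beta^0)$ and $\rho^*=\sup\{\rho\in(0,1]:B_\rho\subset U\}$, which is positive by Lemma \ref{L3}. Take for $D$ the interior of $B_{\rho^*}$. Then $f_1$ and $f_2$ are affine on $B_{\rho^*}$, and $s=\beta-\beta^0$ there. Suppose that $\rho^*<1$. The trajectories that start in the compact set $B_{\rho^*}$ stay in the interior of $B$, and they lie in $D$ at time $1$. By continuous dependence on the starting point, the same is true up to time $1$ for those that start in $B_\rho$, for some $\rho\in(\rho^*,1)$. Since $D\subset U$, this gives $B_\rho\subset U$, a contradiction. So $\rho^*=1$, which is (c).

\smallskip
{\it Step 5: without (A4), relation (\ref{flat}) holds.} Let $p_j=\nabla\kappa_j(\beta^0)$, which lies in $E_j$ by (\ref{par}). If $0\ne u_1(x)\in E_j$, the Hessian of $r_1^2/2$ is $\kappa_ju_1u_1^t$. Computing in two ways the third derivative of $r_1^2/2$ at $\beta^0$ in the direction $h$, we find
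$$3(u_1^th)\,h^t\ddot f(x,\beta^0)h=(p_j^th)(u_1^th)^2\qquad\mbox{for all }h.$$
Since $p_j$ is a multiple of $u_1(x)$, it follows that $\ddot f(x,\beta^0)=\frac13u_1p_j^t$. Let $j(x)$ be the index of the space containing $u_1(x)$. Then (\ref{dOm}) becomes
$$\partial_h\Omega_\ell(\beta^0)=\tfrac23\,\E\big[e_i^2\,(p_{j(X_i)}^th)\,u_1u_1^t\big].$$
The nonzero $p_j$ are linearly independent, so we can choose $h$ with $p_j^th=1$ for all of them. For this $h$, both terms of $\Delta(h)$ are positive semidefinite. By Step 1, $\partial_hT(\beta^0)=0$ almost surely, so Lemma \ref{L4} gives $\Delta(h)=0$. Hence $p_{j(X)}=0$ almost surely, and by continuity $\ddot f(x,\beta^0)=0$ on $\Upsilon$.

This implies $v(\beta^0+h)=h+O(\|h\|^3)$. The second-order terms of (\ref{key}) with $\ell=2$ then give $(h^t\ddot f_2(x,\beta^0)h)\,u_1(x)=0$ for all $h$. With (A3) and continuity, this proves (\ref{flat}). \fin

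\noindent{\bf Proof of Theorems \ref{T3} and \ref{T4}.} For Theorem \ref{T3}(i), shrink $B$ so that $\Psi\equiv0$ on $B$. By Lemma \ref{L2}(ii), with probability tending to one, the solutions of (\ref{score}) in $B$ correspond to the critical points of $L_n(\gamma_0,\cdot)$. By Theorem \ref{T1}(ii),
$$\inf_{\|\beta-\beta^0\|\le\eta_n}\|\nabla_\beta L_n(\gamma_0,\beta)\|\Rightarrow\|\nabla T(\beta^0)\| .$$
By Lemma \ref{L4}, some directional derivative of $T$ at $\beta^0$ is a nonzero polynomial in $G_0$. The limit is therefore almost surely positive, and the probability that the infimum is zero tends to zero.

Next, let $D$ be a closed ball centred at $0$, and let $\varphi_n(h)=(\gamma_0+n^{-1/2}c,\ \beta^0+n^{-1/4}h)$. At $(\gamma_0,\beta^0)$ we have $m_2=0$ and $\partial m_2/\partial\gamma=-V_2$, so $\partial\Psi/\partial\gamma={\rm Id}$. As $\Psi$ is of class $C^3$, Taylor's formula gives $\sqrt n\,\Psi\circ\varphi_n\to c+Q$ in $C^2(D)$. By Lemma \ref{L1}(i), $\sqrt n(\psi_n-\Psi)\circ\varphi_n$ converges in distribution to the constant function $G_0$. Lemma \ref{L2}(ii) then yields
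\begin{equation}\label{loc}
L_n\circ\varphi_n\Rightarrow(G_0+c+Q)^tS_0^{-1}(G_0+c+Q)\quad\mbox{in }C^2(D).
\end{equation}
Evaluating (\ref{loc}) at $n^{1/4}(\tilde\beta_n-\beta^0)$, with $D$ large enough, proves Theorem \ref{T4}.

For Theorem \ref{T3}(ii), take $c=0$. The limit in (\ref{loc}) is $T(\beta^0)+2G_0^tS_0^{-1}Q(h)+O(\|h\|^4)$, so $h=0$ is a critical point. The determinant of the Hessian at this point is a nonzero polynomial in $G_0$, so the point is almost surely nondegenerate. Pass to an almost sure representation of (\ref{loc}). By the inverse function theorem, for large $n$ the function $L_n\circ\varphi_n$ has a unique critical point $h_n$ nearest to $0$, and $h_n\to0$. The value and the Hessian at $h_n$ converge to those of the limit at $0$. Put $\hat\beta_n=\beta^0+n^{-1/4}h_n$, and let $\hat\lambda_n$ be the corresponding multiplier. This pair solves (\ref{score}). For large $n$ it is a local maximizer exactly when $G_0^tS_0^{-1}Q$ is negative definite. Since $G_0$ and $-G_0$ have the same law, this event has probability at most $1/2$. \fin

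\noindent{\bf Proof of Theorem \ref{T5}.} The complete-case and weighted statistics are exactly of the form (\ref{gen}), so they are covered by the proofs above. Those proofs use the sample only through Lemma \ref{L1}. It thus suffices to verify that lemma for the imputed statistic, whose estimating function is (\ref{gen}) plus $\dot f(X_i,\beta)D_i$. In the first phase,
$$D_i=(\hat W_i-W_i)\varepsilon_i+(1-\hat W_i)\big[f(X_i,\hat\beta)-f(X_i,\beta^0)\big].$$
The second phase is treated in the same way. The proof of Lemma \ref{L1} goes through once we know that
\begin{equation}\label{imp}
n^{-1}\sum_{i\in I_1}D_i^2=o_\PP(1),\qquad n^{-1/2}\sum_{i\in I_1}\dot f(X_i,\cdot)D_i=o_\PP(1)\ \mbox{ in }C^3(B).
\end{equation}
Let $\cal F$ be the $\sigma$-field generated by $(X_j,\delta_j)_{j\le n}$. The errors are independent of $\cal F$. The first claim in (\ref{imp}) follows from (A6), by conditioning on $\cal F$ for the first term of $D_i$.

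For the second claim, let $\phi$ be a component of a derivative of $\dot f$ of order at most three. It is bounded and Lipschitz in $\beta$, uniformly in $x$. Symmetrization and the entropy bound for sub-Gaussian processes (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8) give
$$\E\Big[\sup_{\beta\in B}\Big|n^{-1/2}\sum_{i\in I_1}(\hat W_i-W_i)\varepsilon_i\phi(X_i,\beta)\Big|\ \Big|\ {\cal F}\Big]\le C\Big(n^{-1}\sum_{i\in I_1}(\hat W_i-W_i)^2\Big)^{1/2}=o_\PP(1).$$
Uniformly in $\beta$, the second term of $D_i$ contributes
$$\Big(n^{-1}\sum_{i\in I_1}(1-\hat W_i)\phi(X_i,\beta)u_1^t(X_i)\Big)\sqrt n(\hat\beta-\beta^0)+O_\PP(n^{-1/2}).$$
By the Cauchy--Schwarz inequality, replacing $\hat W_i$ by $W_i$ changes this average by $o_\PP(1)$. Since $\E[1-W_i|X_i]=0$, the average then tends to zero uniformly. This proves (\ref{imp}). \fin

\noindent{\bf Proof of Proposition \ref{P1}.} For $0<x<1$, write
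$$\phi_b(x)=\frac{1-x^b}{b}=\int_0^{-\log x}e^{-bz}\,dz,\qquad \phi_b'=\frac{\partial\phi_b}{\partial b},\qquad \nu_b=-\frac{\phi_b'}{\phi_b}.$$
Then $\nu_b(x)$ is the mean of the exponential law with rate $b$ conditioned on $[0,-\log x]$. It is positive and strictly decreasing in both $x$ and $b$. We have $u_\ell=\phi_{b_\ell}\,(1,-a_\ell\nu_{b_\ell})^t$.

Assumption (A2) is clear. The vector $u_1(X)$ is almost surely nonzero and its direction has no atoms, which gives (A4). The determinant of $V_\ell(\beta^0)=-\E[\omega_\ell u_1u_\ell^t]$ is a nonzero multiple of the covariance of $\nu_{b_1}(X)$ and $\nu_{b_\ell}(X)$ under the law of $X$ reweighted by $\omega_\ell\phi_{b_1}\phi_{b_\ell}$. This covariance is positive, because both functions are strictly decreasing. So (A3) holds for small $B$.

(i) By Theorem \ref{T1}(i), it suffices to show that $\Psi\equiv0$ implies that $\gamma_0=0$ and that $\omega_2/\omega_1$ is constant. We have
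\begin{equation}\label{mex}
m_\ell(a_1+\tau,b_1+y)=\E\Big[\omega_\ell\big(a_\ell\phi_{b_\ell}-(a_\ell+\tau)\phi_{b_\ell+y}\big)\binom{\phi_{b_1+y}}{(a_1+\tau)\phi'_{b_1+y}}\Big].
\end{equation}
By Lemma \ref{L4}, $m_2=Mm_1$ near $\beta^0$. By analyticity this extends to all $\tau\in\R$ and $y\ge0$. For $y=0$, (\ref{mex}) has the form $-\tau\,(A_\ell,\,(a_1+\tau)A'_\ell)^t$, with nonzero constants $A_\ell,A_\ell'$. As $\tau$ is arbitrary, $M$ is diagonal. Comparing the leading coefficients in $\tau$ of each component then gives
$$\E[\omega_2\phi_{b_2+y}\phi_{b_1+y}]=M_{11}\E[\omega_1\phi^2_{b_1+y}],\qquad
\E[\omega_2\phi_{b_2+y}\phi'_{b_1+y}]=M_{22}\E[\omega_1\phi_{b_1+y}\phi'_{b_1+y}].$$
As $y\to\infty$, both $y\phi_{b+y}$ and $-y^2\phi'_{b+y}$ tend boundedly to $1$ on $(0,1)$. Hence $M=c\,{\rm Id}$, with $c=\E[\omega_2]/\E[\omega_1]$.

It follows that $V_2=cV_1$ is symmetric. Since $V_2=\E[\omega_2(r_2\ddot f-\dot f_1\dot f_2^t)]$, symmetry at the point $(a_1+\tau,b_1)$ means that
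$$(a_2+\tau)\,\E[\omega_2\phi_{b_1}\phi_{b_2}\nu_{b_2}]=(a_1+\tau)\,\E[\omega_2\phi_{b_1}\phi_{b_2}\nu_{b_1}]\qquad\mbox{for all }\tau .$$
The coefficient of $\tau$ and the monotonicity of $\nu_b$ in $b$ give $b_1=b_2$. The constant term then gives $a_1=a_2$. So $\gamma_0=0$.

The first component of (\ref{mex}) at $\tau=-a_1$ now gives $\E[(\omega_2-c\,\omega_1)\phi_{b_1}(1-X^{b_1+y})]=0$ for all $y\ge0$. Letting $y\to\infty$ and subtracting, we get $\E[(\omega_2-c\,\omega_1)\phi_{b_1}X^{b_1}X^y]=0$ for all $y\ge0$. A finite signed measure on $[0,1]$ is determined by its moments, so $\omega_2=c\,\omega_1$ almost surely.

(ii) The function $f$ is not affine, so Theorem \ref{T2} gives the undercoverage. Here $m_2=c\,m_1$, so $\Psi\equiv0$ and, at $\beta^0$,
$$V_1\Delta(h)V_1^t=\theta_1^{-1}\partial_h\Omega_1+\theta_2^{-1}c^{-2}\partial_h\Omega_2 .$$
For $h=(1,0)^t$, the $(2,2)$ entry of $\partial_h\Omega_\ell(\beta^0)$ is $2a_1\E[e_i^2(\phi'_{b_1})^2]$. It is nonzero and has the same sign in both phases. Hence $\Delta(h)\ne0$, and Theorem \ref{T3}(i) applies. \fin

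\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bogachev, V.I., 1998. {\it Gaussian Measures}. American Mathematical Society, Providence.
\item Bravo, F., Escanciano, J.C., Van Keilegom, I., 2020. Two-step semiparametric empirical likelihood inference. {\it Annals of Statistics}, 48, 1--26.
\item Ciuperca, G., Salloum, Z., 2015. Empirical likelihood test in a posteriori change-point nonlinear model. {\it Metrika}, 78, 919--952. arXiv:1312.3757.
\item Davies, R.B., 1987. Hypothesis testing when a nuisance parameter is present only under the alternative. {\it Biometrika}, 74, 33--43.
\item Dovonon, P., Renault, E., 2013. Testing for common conditionally heteroskedastic factors. {\it Econometrica}, 81, 2561--2586.
\item Hjort, N.L., McKeague, I.W., Van Keilegom, I., 2009. Extending the scope of empirical likelihood. {\it Annals of Statistics}, 37, 1079--1111.
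\item Liang, H., Chen, J., 2023. Global consistency of empirical likelihood. arXiv:2303.16410.
\item Liu, Y., Zou, C., Zhang, R., 2008. Empirical likelihood ratio test for a change-point in linear regression model. {\it Communications in Statistics -- Theory and Methods}, 37, 2551--2563.
\item Neyman, J., 1959. Optimal asymptotic tests of composite statistical hypotheses. In {\it Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley, New York.
\item Owen, A.B., 1988. Empirical likelihood ratio confidence intervals for a single functional. {\it Biometrika}, 75, 237--249.
\item Owen, A.B., 1990. Empirical likelihood ratio confidence regions. {\it Annals of Statistics}, 18, 90--120.
\item Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. {\it Annals of Statistics}, 22, 300--325.
\item Rotnitzky, A., Cox, D.R., Bottai, M., Robins, J., 2000. Likelihood-based inference with singular information matrix. {\it Bernoulli}, 6, 243--284.
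\item Salloum, Z., 2014. Empirical likelihood confidence regions for the parameters of a two phases nonlinear model with and without missing response data. arXiv:1406.3960.
\item Smale, S., 1976. A convergent process of price adjustment and global Newton methods. {\it Journal of Mathematical Economics}, 3, 107--120.
\item Tsao, M., Wu, F., 2015. Two-sample extended empirical likelihood for estimating equations. {\it Journal of Multivariate Analysis}, 142, 1--15. arXiv:1412.7206.
\item van der Vaart, A.W., 1998. {\it Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A.W., Wellner, J.A., 1996. {\it Weak Convergence and Empirical Processes}. Springer, New York.
\item Yu, W., Niu, C., Xu, W., 2014. An empirical likelihood inference for the coefficient difference of a two-sample linear model with missing response data. {\it Metrika}, 77, 675--693.
\item Zi, X., Zou, C., Liu, Y., 2012. Two-sample empirical likelihood method for difference between coefficients in linear regression model. {\it Statistical Papers}, 53, 83--93.
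\end{list}
\end{document}
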